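# THE MINIMAX RISK OF ONE-ROUND DISTRIBUTED NATURAL POLICY GRADIENTS WITH BOUNDED SCORES AND WEAK DAMPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A damped Natural Policy Gradient (NPG) direction solves a ridge regression problem with unknown covariance. Poissonized Determinantal Averaging (PDA) estimates it from one vector and one scalar per worker, with the same leading bias as pooled NPG. We determine how small the mean squared error of *any* one-round method can be. Each of $N$ workers holds a Poisson($B$) number of i.i.d. samples, with scores and advantages bounded by one, and sends $M$ bits to an unrestricted server. Let $\lambda$ be the damping, $d$ the dimension, and $L=\log N$. Suppose that $d\ge2L^2/\lambda$ and $4d\le M\le d/(\lambda NL^C)$, where $C$ is an absolute constant. For $L^{-2}\le\lambda B=o(L/\log^2L)$, the normalized minimax risk as $N\to\infty$ is

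$$\left(\tfrac14+o(1)\right)\exp\left(-4\sqrt{\lambda B\log N}\right).$$

The exponent remains exact up to $\lambda B=L/16$, which is the threshold for risk $N^{-1+o(1)}$. A uniform average of $4d$-bit messages attains these bounds, whereas PDA has risk $\Omega(L^{-2})$ at the threshold. Under analogous conditions, we also determine the risk for arbitrarily many workers, up to polylogarithmic factors.

## 1 INTRODUCTION

The NPG update (Kakade, 2001) applies the inverse of a damped Fisher matrix to the policy gradient. When samples are spread over $N$ workers, gradients can be pooled by sending vectors, but pooling curvature takes matrices or raw scores. Methods that communicate only vectors therefore invert locally, and each local direction is biased.

Anonymous (2026) addresses this bias with PDA, which draws Poisson batch sizes and weights local directions by determinants. For a fixed population and fixed $N$, PDA has the leading bias of pooled NPG as $B\to\infty$. For fixed $B$, it is consistent as $N\to\infty$. These results suggest that $N$ workers with short messages might act as one worker with $NB$ samples. They leave open whether this happens in mean squared error, uniformly over populations, for PDA or for any replacement.

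We answer this question for bounded scores, weak damping and high dimension. Until total communication approaches $d/\lambda$ bits, the optimal risk depends on the workers through $B\log N$, while the guarantee for pooled NPG depends on $BN$. The lower bound permits arbitrary encoders and an arbitrary server. It therefore covers other weights, other local solvers, curvature sketches and forwarded samples.

The paper makes three contributions.

- Under the conditions in the abstract, we identify the minimax risk, including its exponent and its leading constant $1/4$ (Theorem 5.3).
- We attain it with *Complex-Step Averaging* (CSA). Each worker makes one pass over its batch in $\mathcal O(d)$ memory, and the server averages uniformly.
- With messages of $d\,\mathrm{polylog}(N/\lambda)$ bits or more, we extend the characterization to arbitrarily many workers, up to polylogarithmic factors (Theorem 5.4). When these factors are of lower order, the batch threshold for a linear speedup is $\lambda B=\frac1{16}\log\min\{N,d/(\lambda M)\}$ (Corollary 5.5).

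All statements apply equally to distributed ridge regression with bounded data.

## 2 RELATED WORK

**Inversion bias.** Determinantal averaging is due to Dereziński & Mahoney (2019), and PDA extends it to gradients that share samples with the Fisher. Corrections that rescale the regularization need a sketch size above the effective dimension (Dereziński et al., 2020; Romanov et al., 2024). Subedi et al. (2026) work below that size, with Gaussian sketches and a shared gradient, and improve on every stable shifted inverse. These works analyze particular families of estimators. We optimize over all bit-limited one-round protocols.

**One-shot averaging.** Shamir et al. (2014) prove a lower bound for averaging local minimizers. Dobriban & Sheng (2020) optimize the weights of local ridge estimators, and Lecoiu et al. (2026) also optimize local spectral shrinkage. For averaged SGD runs, Jain et al. (2018) show that the variance falls with $N$ and the initial error decays geometrically with the local sample size. Batches exceeding the condition number by logarithmic factors are thus known to suffice for a linear speedup. We find the necessary logarithm, its constant, and the optimal risk below it.

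**Communication lower bounds.** The regression bounds of Duchi et al. (2014) concern fixed designs, so they do not measure the cost of unknown curvature. The closest lower bound is that of Arjevani & Shamir (2015). They show that, on suitable quadratics, one round with fewer than $d^2/128$ bits improves on a local solution by at most a constant factor. As they point out, their constructions do not arise from randomly partitioned data. Our bound holds for i.i.d. data and has a matching constant. Its proof uses the van Trees method (Gill & Levit, 1995) and the sub-Gaussian bound on the Fisher information of a message from Barnes et al. (2020).

**Extrapolation from Poisson counts.** Logarithmic gains in sample size are familiar from predicting unseen species (Orlitsky et al., 2016). Using duality and complex analysis, Polyanskiy & Wu (2019) show that extrapolating a sample of size $n$ by a factor $t\ge2$ has error $n^{-1/t}$, up to logarithms. Integrating $N^{-1/t}$ against $e^{-\lambda Bt}$ suggests our exponent. Proving it requires an estimator for noncommuting Fisher atoms and a lower bound against servers that may learn every count. Our filter is a smoothed form of the classical best approximation of $x/(1+x^2)$ by entire functions of exponential type, from the theory of Bernstein and Akhiezer (Akhiezer, 1956).

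## 3 PRELIMINARIES

**Notations.** Logarithms are natural. Norms are Euclidean for vectors and operator norms for matrices, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The imaginary unit is $\mathrm i$. Throughout, $0<\lambda\le1$ and

$$a:=\lambda B,\qquad L:=\log N.$$

**Natural Policy Gradients.** At a fixed policy, a sample consists of a score $h\in\mathbb R^d$ and an advantage $y\in\mathbb R$. Let $\mathcal P$ be the set of laws with $\|h\|\le1$ and $|y|\le1$. Other bounds reduce to these by rescaling the data and $\lambda$. Define

$$F:=\mathbb E[hh^\top],\qquad g:=\mathbb E[hy],\qquad p:=(F+\lambda I)^{-1}g.$$

Every such problem occurs in policy optimization. Take a contextual bandit with context $(h,y)$, actions $A=\pm1$, reward $Ay$, and policy proportional to $\exp(A\theta^\top h)$. At $\theta=0$, the score is $Ah$ and the advantage is $Ay$. This gives the same $F$ and $g$, and its samples can be generated from $(h,y)$. Our lower bounds therefore hold for two-action bandits.

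**One-round protocols.** Independently across workers, worker $i$ draws $K_i\sim\mathrm{Poisson}(B)$ and then $K_i$ i.i.d. samples. It sends one of at most $2^M$ messages. The server computes $\widehat p$ from all $N$ messages. Shared randomness and unlimited computation are allowed. Set

$$\mathrm{Risk}(\widehat p):=\sup_{\mathcal P}\lambda\,\mathbb E\|\widehat p-p\|^2,\qquad \mathcal R:=\inf_{\text{protocols}}\mathrm{Risk}(\widehat p).$$

Since $\langle g,z\rangle^2\le z^\top Fz$ for all $z$, we can write

$$g=F^{1/2}\gamma,\qquad\|\gamma\|\le1.\tag{1}$$

Hence the zero estimator has risk at most $1/4$.

Pooled NPG uses sums $\widehat F,\widehat g$ over all samples, normalized by $NB$. Its error is $(\widehat F+\lambda I)^{-1}(\widehat g-\widehat Fp-\lambda p)$. The last factor is a centered Poisson sum with second moment at most $\mathbb E(y-h^\top p)^2/(NB)$. This is at most $1/(NB)$ because $p$ minimizes the ridge objective. Thus

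$$\mathrm{Risk}(\widehat p_{\mathrm{pool}})\le\frac1{aN}.\tag{2}$$

## 4 COMPLEX-STEP AVERAGING

The method has a parameter $s\ge2$, which will be close to $\log N$. Put

$$\sigma:=2\sqrt{as},\qquad c:=\tfrac12(1+1/s),\qquad J:=\int_{\mathbb R}|c+\mathrm i\omega|^{-3/2}d\omega.$$

Each worker independently draws $\omega$ with density $|c+\mathrm i\omega|^{-3/2}/J$ and sets $\zeta=c+\mathrm i\omega$. It then runs least-squares SGD over its batch with the complex step size $1/\zeta$:

$$z_0=0,\qquad z_k=z_{k-1}+\zeta^{-1}h_k\,(y_k-h_k^\top z_{k-1}).\tag{3}$$

For a smooth real function $\chi$ on $[0,\infty)$ that vanishes on $[\sigma,\infty)$, define

$$q_i[\chi]:=\operatorname{Re}\left[\frac{J\sqrt a}{2\sqrt\pi}\left(\frac{|\zeta|}{\zeta}\right)^{3/2}\left(\int_0^\sigma\chi''(t)e^{\zeta t^2/(4a)}dt\right)z_{K_i}\right].\tag{4}$$

The scalar multiplying $z_{K_i}$ does not depend on the data.

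Fix a smooth nonincreasing $G_0$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. We use

$$G(t):=G_0\big(s^2(t/\sigma-1)\big),\qquad\chi_*(t):=e^{-t}\big(G(t)-\tfrac12G'(t)\big).\tag{5}$$

The worker rounds $q_i[\chi_*]$ to $4d$ bits as in Lemma A.3. Writing $\bar q[\chi]$ for the uniform average of the rounded vectors, the server returns

$$\widehat p_{\mathrm{CSA}}:=\bar q[\chi_*].$$

When total communication exceeds $d/\lambda$ bits, a correction becomes useful. Each worker also sends $q_i[\chi_*''-\chi_*]$ and a few rounded scores. The server forms a Fisher estimate $\widetilde F\succeq0$ from those scores and returns

$$\widehat p_+:=\bar q[\chi_*]+\lambda(\widetilde F+\lambda I)^{-1}\bar q[\chi_*''-\chi_*].\tag{6}$$

## 5 THEORETICAL ANALYSIS OF ONE-ROUND PROTOCOLS

We first give upper and lower bounds in terms of $s$, and then choose $s$ so that they meet. Below, "sufficiently large" means larger than an absolute constant.

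**Proposition 5.1** (Risk of CSA). *There is an absolute constant $C_1$ such that, for sufficiently large $s$, $s^{-3}\le a\le s$, and all $N,d\ge1$,*

$$\sqrt{\mathrm{Risk}(\widehat p_{\mathrm{CSA}})}\le\tfrac12e^{2/s-2\sqrt{as}}+s^{C_1}\sqrt{\frac{1+\lambda L}{N}}\,\max\left\{1,e^{s/2-2\sqrt{as}}\right\}.\tag{7}$$

Appendix A contains the proof. The first term is the bias of the filter, and the second accounts for sampling and rounding. Averaging permits $s$ to approach $\log N$. The next result shows that a different protocol cannot do better.

**Theorem 5.2** (Lower bound for arbitrary protocols). *There is an absolute constant $C_2$ with the following property. Let $s$ be sufficiently large, and suppose that*

$$s^{-3}\le a\le s/16,\qquad\lambda\le s^{-C_2}e^{-s},\qquad d\ge s^2/\lambda.$$

*Then, for all $N,M\ge1$,*

$$\mathcal R\ge\frac{(1-C_2/s)\,\tfrac14e^{-4\sqrt{as}}}{1+s^{C_2}N\left(e^{-s}+\lambda M/d\right)}.\tag{8}$$

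*For integer $B$, the same bound holds with deterministic batches of size $B$.*

The proof occupies Appendices B and C. In the hard instance, scores cluster around unknown orthogonal directions with unequal frequencies. The target assigns each direction a coefficient that depends on its frequency. We isolate an oscillating part of this coefficient that is almost unpredictable from one worker's counts. The server may learn the frequencies, but it needs the directions to use them. The term $e^{-s}$ in Equation (8) measures what a worker can predict. The term $\lambda M/d$ measures how much of the directions it can describe.

**Theorem 5.3** (Exact minimax risk). *There is an absolute constant $C$ with the following property. Let $N$ be sufficiently large, and suppose that*

$$L^{-2}\le a\le L/16,\qquad d\ge2L^2/\lambda,\qquad4d\le M\le\frac d{\lambda NL^C}.$$

*Then*

$$\mathcal R=\frac14\exp\left(-4\sqrt{aL}+\mathcal O\Big(\sqrt{a/L}\,\log L+1/L\Big)\right),\tag{9}$$

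*with an absolute implied constant. CSA attains the upper bound using $4d$ bits per worker.*

See Appendix D.1. The error term vanishes when $a=o(L/\log^2L)$, which includes every fixed $a>0$. In that range, increasing the message length from $4d$ bits to the upper limit does not change even the leading constant.

We next remove the restriction on total communication.

**Theorem 5.4** (Many workers). *Let $\ell:=\log(N/\lambda)$ and $n:=\min\{N,d/(\lambda M)\}$. There is an absolute constant $C$ such that, if $n$ is sufficiently large and*

$$(\log n)^{-2}\le a\le\tfrac1{16}\log n,\qquad d\ge(\log n)^2/\lambda,\qquad M\ge d\ell^C,$$

*then*

$$\ell^{-C}\,\frac nN\,e^{-4\sqrt{a\log n}}\le\mathcal R\le\ell^{C}\,\frac nN\,e^{-4\sqrt{a\log n}}.\tag{10}$$

**Corollary 5.5** (Threshold for linear speedup). *Fix $\alpha>0$ and let $a=\alpha\log n$. Suppose that $d$ and $M$ satisfy the conditions of Theorem 5.4, that $n\to\infty$, and that $\ell=n^{o(1)}$. Then*

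$$N\mathcal R=n^{1-4\sqrt\alpha+o(1)}\quad\text{if }\alpha\le\tfrac1{16},\qquad N\mathcal R\le n^{o(1)}\quad\text{if }\alpha\ge\tfrac1{16}.$$

Both are proved in Appendix D.2. Below the threshold, Equation (2) shows that every one-round protocol loses a fixed power of $n$ relative to pooled NPG.

## 6 COMPARISON WITH POISSONIZED DETERMINANTAL AVERAGING

Theorem 5.2 applies to every finite-precision implementation of PDA. A direct example shows that PDA is far from that bound, even with exact arithmetic. Let $\widehat p_i=(\widehat F_i+\lambda I)^{-1}\widehat g_i$ be the local directions, with sums normalized by $B$.

**Proposition 6.1** (Reweighting local directions). *Suppose that $1/\lambda$ is an integer and is at most $d$. If $\widehat p$ is a convex combination of $\widehat p_1,\dots,\widehat p_N$, with weights depending arbitrarily on the data, then*

$$\sqrt{\mathrm{Risk}(\widehat p)}\ge\frac1{4+8a}-\sqrt{\lambda L/2}.$$

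See Appendix D.3. Under this assumption and those of Theorem 5.3, the risks compare as follows as $N\to\infty$.

| Method | $\lambda B=1$ | $\lambda B=L/16$ |
|---|---|---|
| PDA, or uniform averaging of local NPG | $\Omega(1)$ | $\Omega(L^{-2})$ |
| CSA, and the best one-round protocol | $(\frac14+o(1))e^{-4\sqrt L}$ | $N^{-1+o(1)}$ |
| Pooled NPG | at most $1/N$ | at most $16/(NL)$ |

This is consistent with the guarantees for PDA, whose limits hold the population and the damping fixed.

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** Our results concern worst-case Euclidean error for one update with bounded i.i.d. samples. They do not predict training returns, and favorable populations can be much easier. Theorem 5.3 requires $\lambda\le1/(4NL^C)$ after the scores are normalized. We have not optimized the polylogarithmic factors or tested CSA experimentally, and these factors may dominate at moderate $N$. The leading constant is determined only for $a=o(L/\log^2L)$. The lower bound does not cover interactive protocols.

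**Conclusion.** In the regime of Theorem 5.3, the best one-round estimate of the NPG direction has risk about $\frac14\exp(-4\sqrt{\lambda B\log N})$. Changing the local computation achieves this with uniform weights and less than $5$ bits per parameter. No further change to the encoder or the server gives a linear speedup below the threshold $B=(\log N)/(16\lambda)$.

## REFERENCES

N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

Anonymous. Distributed natural policy gradients with Poissonized determinantal averaging. arXiv:2612.39511, 2026.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

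M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

M. Dereziński, B. Bartan, M. Pilanci, and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.

E. Dobriban and Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *JMLR*, 2018.

S. M. Kakade. A natural policy gradient. *NeurIPS*, 2001.

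R. Lecoiu, D. Mukherjee, and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

E. Romanov, F. Zhang, and M. Pilanci. Newton meets Marchenko-Pastur: Massively parallel second-order optimization with Hessian sketching and debiasing. arXiv:2410.01374, 2024.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

N. Subedi, I. Snahoshchenko, and P. Zhao. Finite-time Hessian sketching below the effective-dimension threshold. arXiv:2612.31865, 2026.

## A SPECTRAL FILTERS AND THE RISK OF CSA

In all appendices, $s$ is sufficiently large. We write $\mathrm{poly}(s)$ for a positive quantity at most $s^{C'}$, where $C'$ is absolute, may change between occurrences, and does not depend on $C_1,C_2$ or $C$.

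This appendix assumes $s^{-3}\le a\le s$, so that $2/s\le\sigma\le2s$. In particular, Equation (5) gives

$$|\chi_*^{(j)}(t)|\le\mathrm{poly}(s)\,e^{-t},\qquad0\le j\le4.\tag{11}$$

### A.1 Identities used in the proof

**Lemma A.1** (Complex recursion). *For $\operatorname{Re}\zeta=c$, the recursion (3) satisfies $\|z_k\|^2\le sk$. Moreover,*

$$\mathbb E[z_{K_i}\mid\zeta]=\varphi_\zeta(F)g,\qquad\varphi_\zeta(\theta):=\frac{1-e^{-B\theta/\zeta}}\theta,$$

*with the value at $\theta=0$ defined by continuity.*

*Proof.* Put $u=(y_k-h_k^\top z_{k-1})/\zeta$, so that $h_k^\top z_{k-1}=y_k-\zeta u$. Then

$$\|z_k\|^2-\|z_{k-1}\|^2=2\operatorname{Re}\big(\bar u(y_k-\zeta u)\big)+|u|^2\|h_k\|^2\le2|u|-|u|^2/s\le s.$$

Independence of the samples gives $\mathbb E[z_k\mid\zeta]=\zeta^{-1}\sum_{j<k}(I-F/\zeta)^jg$. The mean formula follows from $\mathbb E(1-\theta/\zeta)^{K_i}=e^{-B\theta/\zeta}$. □

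**Lemma A.2** (Unbiased filters). *For $\chi$ as in Section 4, let*

$$\widehat\chi(x):=\int_0^\infty\chi(t)\sin(tx)\,dt,\qquad Q_\chi(\lambda x^2):=\frac{\widehat\chi(x)}{\lambda x}.$$

*Then $\mathbb E q_i[\chi]=Q_\chi(F)g$. For $\chi\in\{\chi_*,\chi_*''-\chi_*\}$, we also have*

$$\|q_i[\chi]\|\le A_s\sqrt{K_i},\qquad A_s:=\mathrm{poly}(s)\max\{1,e^{s/2-\sigma}\}.$$

*Proof.* For $\nu>1$ and $u>0$, Laplace inversion gives $\frac1{2\pi}\int\zeta^{-\nu}e^{u\zeta}d\omega=u^{\nu-1}/\Gamma(\nu)$. Expand $e^{-ax^2/\zeta}$ in its power series and integrate termwise, which is allowed by absolute convergence. Using $k!\,\Gamma(k+3/2)=\sqrt\pi\,(2k+1)!/2^{2k+1}$, we obtain

$$\frac{\sqrt a}{2\sqrt\pi}\int_{\mathbb R}\zeta^{-3/2}e^{\zeta t^2/(4a)}e^{-ax^2/\zeta}\,d\omega=\frac{\sin(tx)}x.$$

Subtract this identity from its value at $x=0$ and divide by $\lambda x^2$:

$$\frac{\sqrt a}{2\sqrt\pi}\int_{\mathbb R}\zeta^{-3/2}e^{\zeta t^2/(4a)}\varphi_\zeta(\lambda x^2)\,d\omega=\frac{t-\sin(tx)/x}{\lambda x^2}.$$

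The right side and its $t$-derivative vanish at $t=0$. Integrating against $\chi''(t)$, and then twice by parts, gives $\widehat\chi(x)/(\lambda x)$. Lemma A.1 now proves the mean formula.

For the norm bound, note that $J=\mathcal O(1)$. The convex function $-t+ct^2/(4a)$ is at most $\max\{0,(s+1)/2-\sigma\}$ on $[0,\sigma]$. Apply Equation (11) and Lemma A.1 to Equation (4). □

The next lemma uses standard stochastic rounding, as in Alistarh et al. (2017).

**Lemma A.3** (Rounding). *Either vector in Lemma A.2 can be encoded in $4d$ bits so that*

$$\lambda\,\mathbb E\|\bar q[\chi]-Q_\chi(F)g\|^2\le33A_s^2(a+\lambda L)/N.$$

*Proof.* Let $K^*=8(B+L)$ and $\Lambda=A_s\sqrt{K^*}$. If $K_i>K^*$, send zero. Otherwise, round each coordinate without bias to an adjacent multiple of $\Lambda/\sqrt d$.

The result has norm at most $2\Lambda$, so its integer coordinates have $\ell_1$ norm at most $2d$. There are at most $2^d\binom{3d}d\le2^{4d}$ such vectors. The average has variance at most $4\Lambda^2/N$. Its squared bias is at most $A_s^2B\,\mathbb P(K_i>K^*)$, and $\mathbb P(K_i>K^*)\le e^{(e-1)B-K^*}\le1/N$. □

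### A.2 Proof of Proposition 5.1

*Proof.* Let $\mathcal E(x):=x/(1+x^2)-\widehat\chi_*(x)$. This is the sine transform of

$$e^{-t}-\chi_*(t)=e^{-t}(1-G(t))+\tfrac12e^{-t}G'(t).$$

Since $(1-\mathrm ix)^{-1}=\frac12(1+e^{2\mathrm i\arctan x})$,

$$\int_t^\infty e^{-u}\sin(ux)\,du=\tfrac12e^{-t}\big[\sin(tx)+\sin(tx+2\arctan x)\big].$$

Write $1-G$ as the integral of $-G'$ and exchange integrals. The terms in $\sin(tx)$ cancel, leaving

$$\mathcal E(x)=\int(-G'(t))\,\tfrac12e^{-t}\sin(tx+2\arctan x)\,dt.$$

Here $-G'$ is a probability density supported on $[(1-s^{-2})\sigma,\sigma]$. Thus $|\mathcal E|\le\frac12e^{2/s-\sigma}$. Also, $e^{-t}-\chi_*(t)$ vanishes to the left of this interval. One integration by parts and Equation (11) give $|x\mathcal E(x)|\le\mathrm{poly}(s)e^{-\sigma}$.

Let $b:=p-Q_{\chi_*}(F)g$. By Equation (1), $\sqrt\lambda\,b=\mathcal E(\sqrt{F/\lambda})\gamma$. Therefore

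$$\sqrt\lambda\,\|b\|\le\tfrac12e^{2/s-\sigma},\qquad b^\top Fb\le\mathrm{poly}(s)e^{-2\sigma}.\tag{12}$$

Lemma A.3 and the triangle inequality in $L^2$ give Equation (7). □

## B A PRIOR ON THE FISHER SPECTRUM

Appendices B and C assume the hypotheses of Theorem 5.2. Set

$$\varepsilon:=s^{-2},\qquad a':=(1+6\varepsilon)a,\qquad\tau:=2\sqrt{a's}.$$

Then $2/s\le\tau\le2\sqrt{as}+2/s\le s/2+2/s$.

Let $\vartheta(x):=\tau x+2\arctan x$. For $m\ge1$, define nodes $\xi_m>0$ and weights $c_m$ by

$$\vartheta(\xi_m)=(m-\tfrac12)\pi,\qquad c_m:=\frac1{(1+\xi_m^2)\vartheta'(\xi_m)}=\frac1{\tau(1+\xi_m^2)+2}.$$

We have $1/(\tau+2)\le\xi_1\le1$. Since $\vartheta'\ge\tau$, every closed interval of length $\pi/\tau$ in $[0,\infty)$ contains a node.

### B.1 A quadrature identity

Define the even entire function

$$D(x):=\tfrac12\big[(1+\mathrm ix)^2e^{\mathrm i\tau x}+(1-\mathrm ix)^2e^{-\mathrm i\tau x}\big]=(1-x^2)\cos\tau x-2x\sin\tau x.$$

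On the real line, $D(x)=(1+x^2)\cos\vartheta(x)$.

**Lemma B.1** (Quadrature). *We have $\sum_mc_m\le1/2$. Further, let $\phi$ be odd and meromorphic, with no poles except possibly $\pm\mathrm i$. Let $Y>1$, and suppose that $\phi$ stays bounded as $|\operatorname{Re}x|\to\infty$ in $|\operatorname{Im}x|\le Y$. Then*

$$\left|\sum_{m\ge1}(-1)^{m-1}c_m\phi(\xi_m)-\operatorname*{Res}_{x=\mathrm i}\frac\phi D\right|\le\frac{\sup_{\operatorname{Im}x=Y}|\phi(x)|}{2\sinh(\tau Y)}.\tag{13}$$

*Proof.* The function $\Theta(x)=e^{\mathrm i\tau x}(1+\mathrm ix)/(1-\mathrm ix)$ maps the upper half-plane into the unit disc. Hence $H=\mathrm i(1-\Theta^2)/(1+\Theta^2)$ has positive imaginary part there, and $H(\mathrm i)=\mathrm i$. On the real line $H=\tan\vartheta$, so its Herglotz measure has atoms $1/\vartheta'(\xi_m)$ at $\pm\xi_m$. Evaluating the Herglotz representation at $\mathrm i$ gives $1\ge2\sum_mc_m$.

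In the upper half-plane, $|1+\mathrm ix|\le|1-\mathrm ix|$, and therefore

$$|D(x)|\ge|1-\mathrm ix|^2\sinh(\tau\operatorname{Im}x).\tag{14}$$

So the zeros of $D$ are exactly $\pm\xi_m$, and $D'(\xi_m)=(-1)^m/c_m$.

Integrate $\phi/D$ around the rectangle with sides $\operatorname{Im}x=\pm Y$ and $\operatorname{Re}x=\pm j\pi/\tau$, for an integer $j\to\infty$. On the vertical sides $|\cos\tau x|\ge1$, so $|D|\to\infty$ uniformly and their contribution vanishes. By Equation (14) and symmetry, each horizontal integral has modulus at most $\pi\sup|\phi|/\sinh(\tau Y)$. As $\phi/D$ is odd, its residues at opposite points agree. The residue theorem gives Equation (13). □

### B.2 The prior and its test function

Define a random variable $x$ and a function $w$ by

$$\mathbb P(x=\xi_m):=Z^{-1}c_m\xi_m^{-2}e^{-\varepsilon a'\xi_m^2},\qquad w(\xi_m):=(-1)^{m-1}\xi_me^{-\varepsilon a'\xi_m^2},$$

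where $Z$ is the normalizing constant. Given $x$, let $X\sim\mathrm{Poisson}(a'x^2)$. Put $\kappa:=\mathbb Ex^2$ and $\bar w(k):=\mathbb E[w(x)\mid X=k]$.

**Lemma B.2** (Properties of the prior). *We have $|w(x)|\le x$ and $\kappa\ge(\tau+2)^{-2}$. The quantities $\|w\|_\infty$, $\kappa$, $\mathbb Ex^4$ and $\mathbb E(1+\varepsilon)^X$ are at most $\mathrm{poly}(s)$. Moreover,*

$$\mathbb E\left[w(x)\frac{x^2}{1+x^2}\right]\ge(1-e^{-s})\,\tfrac12e^{-\tau}\kappa,\tag{15}$$

$$\mathbb E[X\bar w(X)^2]\le\mathrm{poly}(s)\,e^{-s}.\tag{16}$$

*Proof.* The first node gives $Z\ge1/(e(2\tau+2))$. Lemma B.1 gives $Z\le\sum_mc_m\xi_m^{-2}\le(\tau+2)^2/2$. Consequently,

$$\mathbb E(1+\varepsilon)^X=\mathbb Ee^{\varepsilon a'x^2}=Z^{-1}\sum_mc_m\xi_m^{-2}\le\mathrm{poly}(s).$$

The other preliminary bounds follow from $x\ge\xi_1$ and $\varepsilon a'\ge s^{-5}$.

For Equation (15), apply Lemma B.1 with

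$$\phi(x)=\frac x{1+x^2}e^{-2\varepsilon a'x^2},\qquad Y=\sqrt{s/a'}\ge3.$$

Since $D(\mathrm i)=2e^\tau$, the residue is $\frac14e^{2\varepsilon a'-\tau}$. We have $\tau Y=2s$ and $|\phi|\le e^{2/s}$ on the line $\operatorname{Im}x=Y$, so the error is at most $2e^{-2s}$. Thus $Z$ times the left side of Equation (15) is at least $\frac14e^{-\tau}(1-e^{-s})$. Combine this with $Z\kappa\le\sum_mc_m\le1/2$.

For Equation (16), fix $k\ge1$ and take the odd entire function

$$\phi(x)=\frac{(a'x^2)^k}{x\,k!}e^{-(1+2\varepsilon)a'x^2},\qquad Y=\tfrac12\sqrt{s/a'}>1.$$

On $\operatorname{Im}x=Y$, we have $\operatorname{Re}(x^2)=|x|^2-2Y^2$. With $t=a'|x|^2$, this gives

$$|\phi(x)|\le e^{(1+2\varepsilon)s/2}\,e^{-(1+2\varepsilon)t}\frac{t^k}{k!}\le e^{s/2+1/s}(1+2\varepsilon)^{-k}.$$

Now $\tau Y=s$ and the residue is zero, so

$$\big|\mathbb E[w(x)\mathbf 1\{X=k\}]\big|\le\mathrm{poly}(s)\,e^{-s/2}(1+2\varepsilon)^{-k}.\tag{17}$$

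Since $\sqrt{a'}\,\pi/\tau\le1$, some node has $t:=a'\xi_m^2\in[k,(\sqrt k+1)^2]$. Stirling's bound and $\log(1+u)\ge u-u^2/2$ give

$$e^{-t}t^k/k!\ge(e\sqrt k)^{-1}e^{-(t-k)^2/(2k)}\ge e^{-6}k^{-1/2}.$$

Also $t\le2k+2$ and $c_m\xi_m^{-2}\ge1/(\mathrm{poly}(s)k^2)$. Hence

$$\mathbb P(X=k)\ge k^{-5/2}e^{-2\varepsilon k}/\mathrm{poly}(s).$$

Square Equation (17), divide by this probability, and use $(1+2\varepsilon)^{-2}\le e^{-3\varepsilon}$. We obtain

$$\mathbb E[X\bar w(X)^2]\le\mathrm{poly}(s)\,e^{-s}\sum_{k\ge1}k^{7/2}e^{-\varepsilon k}\le\mathrm{poly}(s)\,e^{-s}.\qquad\square$$

## C THE LOWER BOUND FOR ARBITRARY PROTOCOLS

### C.1 The hard populations

Let $\beta:=d/\varepsilon$. For a unit vector $u$, let $\nu_u$ be the von Mises–Fisher law on the unit sphere, with density proportional to $e^{\beta\langle u,h\rangle}$. Write $h^\perp:=h-\langle h,u\rangle u$.

**Lemma C.1** (Noisy directions). *Under $\nu_u$, $\mathbb Ee^{\langle z,h^\perp\rangle}\le e^{\|z\|^2/(2\beta)}$ for all $z$. Also,*

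$$\mathbb Eh=\rho u,\qquad\mathbb E[hh^\top]=(1-d\eta)uu^\top+\eta I,$$

*where $\rho\ge1-\varepsilon$ and $0\le\eta\le1/\beta$.*

*Proof.* We may assume $z\perp u$. The log normalizer $\Psi(\beta)$ is $1$-Lipschitz, so

$$\log\mathbb Ee^{\langle z,h\rangle}=\Psi\big(\sqrt{\beta^2+\|z\|^2}\big)-\Psi(\beta)\le\|z\|^2/(2\beta).$$

Symmetry gives the forms of the moments, and this bound gives $\eta\le1/\beta$. With $t=|\langle h,u\rangle|$,

$$\rho=\mathbb E[t\tanh(\beta t)]\ge\mathbb Et^2-1/\beta=1-(d-1)\eta-1/\beta\ge1-\varepsilon.\qquad\square$$

Set

$$\lambda':=\frac{\lambda+\eta}{1-d\eta}\in[\lambda,(1+3\varepsilon)\lambda],\qquad r:=\left\lceil\frac1{\lambda'\kappa}\right\rceil.$$

Lemma B.2 gives $r\le1+(\tau+2)^2/\lambda\le s^2/\lambda\le d$.

Draw $\mathbf x=(x_1,\dots,x_r)$ i.i.d. from the prior of Appendix B, and put $\Sigma=\sum_jx_j^2$. Independently, let $U=[u_1,\dots,u_r]$ be the first $r$ columns of a Haar orthogonal matrix. Given $(U,\mathbf x)$, a sample is generated by choosing a label $j$ with probability $x_j^2/\Sigma$, drawing $h\sim\nu_{u_j}$, and setting $y=1$. This law belongs to $\mathcal P$, and Lemma C.1 gives

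$$p=\frac\rho{1-d\eta}\sum_{j=1}^r\frac{x_j^2}{x_j^2+\lambda'\Sigma}\,u_j.$$

Expectations now include the prior. Define the test vector $v:=\sum_jw(x_j)u_j$. We claim that

$$\mathbb E\|v\|^2\le r\kappa,\qquad\mathbb E\langle p,v\rangle\ge(1-1/s)\,\tfrac12e^{-\tau}r\kappa.\tag{18}$$

The first bound follows from $|w(x)|\le x$. For the second, replacing $\lambda'\Sigma$ by $1$ changes each fraction $x_j^2/(x_j^2+\lambda'\Sigma)$ by at most $|\lambda'\Sigma-1|$. Moreover,

$$\mathbb E|\lambda'\Sigma-1|\le\lambda'\kappa+\lambda'\sqrt{r\,\mathbb Ex^4}\le\mathrm{poly}(s)\sqrt\lambda\le\mathrm{poly}(s)\,s^{-C_2/2}e^{-\tau}.$$

Both $\|w\|_\infty$ and $1/\kappa$ are at most $\mathrm{poly}(s)$. For $C_2$ large enough, Equation (15) therefore proves the claim.

### C.2 Integration by parts over rotations

To bound the Bayes risk, we may fix all randomness of the protocol. Let $\mu_i$ be worker $i$'s message, and let $j_{ik}$ be the label of its $k$th score $h_{ik}$. Define

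$$S_i:=\sum_{k\le K_i}\big(h_{ik}u_{j_{ik}}^\top-u_{j_{ik}}h_{ik}^\top\big),\qquad T_i:=\frac\beta{d-1}\,\mathbb E[S_i\mid\mu_i,U,\mathbf x]\,v.$$

**Lemma C.2** (Rotational van Trees inequality).

$$\mathbb E\|\widehat p-p\|^2\ge\frac{(\mathbb E\langle p,v\rangle)^2}{\mathbb E\|v\|^2+\sum_i\mathbb E\|T_i\|^2}.$$

*Proof.* Put $\Phi(U,\mathbf x)=\mathbb E[\widehat p\mid U,\mathbf x]$, and let $A$ be skew-symmetric. By Haar invariance, $\mathbb E\langle\Phi(e^{tA}U,\mathbf x),Ae^{tA}v\rangle$ does not depend on $t$. The laws of the labels and batch sizes do not involve $U$, and neither does the normalizer of $\nu_u$. Differentiating at zero gives

$$\mathbb E\langle\widehat p,A^2v\rangle+\beta\,\mathbb E\sum_{i,k}\langle Au_{j_{ik}},h_{ik}\rangle\langle\widehat p,Av\rangle=0.$$

Differentiation is justified because $\widehat p$ takes finitely many values, $v$ is bounded, and the derivative of the log likelihood is at most $\beta\|A\|\sum_iK_i$ in modulus.

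Sum over $A=e_le_m^\top-e_me_l^\top$ with $l<m$. These matrices satisfy $\sum A^2=-(d-1)I$ and $\sum\langle Au,h\rangle A=hu^\top-uh^\top$. The workers are independent given $(U,\mathbf x)$, so with $T=\sum_iT_i$,

$$\mathbb E\langle\widehat p,v\rangle=\frac\beta{d-1}\sum_i\mathbb E\langle\widehat p,S_iv\rangle=\mathbb E\langle\widehat p,T\rangle.$$

Given $(U,\mathbf x)$, the $T_i$ are independent and centered. Therefore $\mathbb E\langle p,v\rangle=\mathbb E\langle\widehat p-p,T-v\rangle$, and $\mathbb E\|T-v\|^2$ equals the stated denominator. Cauchy–Schwarz finishes the proof. □

### C.3 The information in one message

**Lemma C.3** (One-worker bound). *For every encoder with at most $2^M$ messages,*

$$\mathbb E\|T_i\|^2\le\mathrm{poly}(s)\left(e^{-s}/\lambda+M/d\right).$$

*Proof.* Drop the worker index, and extend its batch to an infinite sequence $(j_k,h_k)$ that is i.i.d. given $(U,\mathbf x)$. Given $\mathbf x$, independently draw $K'\sim\mathrm{Poisson}(a'\Sigma)$. Let $X_j=\#\{k\le K':j_k=j\}$. By Poisson splitting, the pairs $(x_j,X_j)$ are independent copies of $(x,X)$.

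Call an index $k\le K$ *good* if $K\le K'$ and $X_{j_k}\le s^4$, and *bad* otherwise. Split $S=S^{\mathrm g}+S^{\mathrm b}$ accordingly.

Condition on $U,\mathbf x,K,K'$ and all labels. The summands $S^{(k)}=h_k^\perp u_{j_k}^\top-u_{j_k}(h_k^\perp)^\top$ of $S$ are then independent and centered. For any vector $z$ fixed by this conditioning, Lemma C.1 bounds their conditional second moments:

$$\mathbb E\|S^{(k)}z\|^2\le\big(d\langle u_{j_k},z\rangle^2+\|z\|^2\big)/\beta.\tag{19}$$

*Step 1: bad indices.* We have $\mathbb EK'=a'r\kappa\ge a'/\lambda'\ge(1+2\varepsilon)B$ and $\operatorname{Var}K'=r\operatorname{Var}X\le\mathrm{poly}(s)B$. On $\{K>(1+\varepsilon)B\}$, use $K\le2(K-B)^2/(\varepsilon^2B)$. On the complement, apply Chebyshev's inequality to $K'$. This gives

$$\mathbb E[K\mathbf 1\{K>K'\}]\le\frac{2(\operatorname{Var}K+\operatorname{Var}K')}{\varepsilon^2B}\le\mathrm{poly}(s).$$

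The bound on $\mathbb E(1+\varepsilon)^X$ gives $\mathbb E[X\mathbf 1\{X>s^4\}]\le\mathrm{poly}(s)e^{-s}$. Since $r\le s^2/\lambda$ and $1\le e^{-s}/\lambda$, the expected number of bad indices is at most $\mathrm{poly}(s)e^{-s}/\lambda$. Equation (19) and $\|v\|^2\le d\|w\|_\infty^2$ yield

$$\mathbb E\|S^{\mathrm b}v\|^2\le\mathrm{poly}(s)\frac{de^{-s}}{\beta\lambda}.\tag{20}$$

*Step 2: separating the message from the frequencies.* Let $\mathcal F$ be generated by $K$, $K'$, the labels $j_1,\dots,j_{K'}$, the vectors $u_j$ with $X_j\ge1$, and the projectors $u_ju_j^\top$ with $X_j=0$. Put $\bar S=\mathbb E[S^{\mathrm g}\mid\mathcal F,\mu]$.

On $\{K\le K'\}$, the batch is conditionally independent of $(U,\mathbf x)$ given $\mathcal F$. Off this event, $S^{\mathrm g}=0$. Hence $\mathbb E[S^{\mathrm g}\mid\mathcal F,\mu,U,\mathbf x]=\bar S$, and Jensen's inequality gives

$$\mathbb E\big\|\mathbb E[S\mid\mu,U,\mathbf x]\,v\big\|^2\le2\,\mathbb E\|\bar Sv\|^2+2\,\mathbb E\|S^{\mathrm b}v\|^2.\tag{21}$$

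The likelihood of $(K',j_1,\dots,j_{K'})$ is proportional to $\prod_je^{-a'x_j^2}x_j^{2X_j}$. So, given $\mathcal F$, the $x_j$ are independent, each with its posterior law given $X_j$. By Haar invariance, the signs of the $u_j$ with $X_j=0$ are uniform and independent of each other and of $\mathbf x$. The vectors $w(x_j)u_j$ are therefore conditionally independent, and their means sum to

$$\bar v:=\sum_{j:X_j\ge1}\bar w(X_j)u_j.$$

On $\{K\le K'\}$, this remains true after conditioning also on $\mu$. Since the $u_j$ are orthonormal,

$$\mathbb E\|\bar Sv\|^2\le\mathbb E\|\bar S\bar v\|^2+\|w\|_\infty^2\,\mathbb E\|\bar S\|_{\mathrm F}^2.\tag{22}$$

*Step 3: the predictable part.* At most $X_j$ good indices have label $j$, and $K$ is independent of $\bar v$. Also $\mathbb E\|\bar v\|^2\le r\,\mathbb E[X\bar w(X)^2]$ and $B\le d$. Jensen's inequality, Equation (19) and Equation (16) give

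$$\mathbb E\|\bar S\bar v\|^2\le\mathbb E\|S^{\mathrm g}\bar v\|^2\le\frac{(d+B)r}\beta\,\mathbb E[X\bar w(X)^2]\le\mathrm{poly}(s)\frac{de^{-s}}{\beta\lambda}.\tag{23}$$

*Step 4: the unpredictable part.* For any matrix $A$,

$$\langle A,S^{\mathrm g}\rangle=\sum_{k\text{ good}}\langle h_k^\perp,(A-A^\top)u_{j_k}\rangle.$$

Each label occurs at most $s^4$ times in this sum. By Lemma C.1,

$$\mathbb E[e^{\langle A,S^{\mathrm g}\rangle}\mid\mathcal F]\le\exp\big(2s^4\|A\|_{\mathrm F}^2/\beta\big).$$

Consider a message value with conditional probability $P>0$ given $\mathcal F$, and the corresponding value of $\bar S$. By Jensen's inequality, the left side is at least $Pe^{\langle A,\bar S\rangle}$. Taking $A=\beta\bar S/(4s^4)$ gives $\|\bar S\|_{\mathrm F}^2\le(8s^4/\beta)\log(1/P)$. The conditional entropy of the message is at most $M\log2$, so

$$\mathbb E\|\bar S\|_{\mathrm F}^2\le8s^4M/\beta.\tag{24}$$

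Combine Equations (20)–(24), multiply by $\beta^2/(d-1)^2$, and substitute $\beta=ds^2$. □

### C.4 Proof of Theorem 5.2

*Proof.* Insert Equation (18) and Lemma C.3 into Lemma C.2. Since $\lambda r\kappa\ge1/(1+3\varepsilon)$,

$$\lambda\,\mathbb E\|\widehat p-p\|^2\ge\frac{(1-1/s)^2(1+3\varepsilon)^{-1}\,\tfrac14e^{-2\tau}}{1+\mathrm{poly}(s)N(e^{-s}+\lambda M/d)}.$$

The worst-case risk is at least this Bayes risk, and $\tau\le2\sqrt{as}+2/s$. This proves Equation (8). The argument uses only that the batch sizes are independent of everything else, with mean $B$ and variance at most $B$. It therefore also covers deterministic batches. □

## D MATCHING THE BOUNDS

### D.1 Proof of Theorem 5.3

*Proof.* For the lower bound, take $s=L+(C_2+1)\log(2L)$ and $C\ge2C_2+2$. The conditions on $M$ imply $\lambda\le1/(4NL^C)$. For large $N$, all hypotheses of Theorem 5.2 hold, and the denominator in Equation (8) is $1+\mathcal O(1/L)$.

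For the upper bound, take $s=L-(4C_1+4)\log L$. Then $s^{-3}\le a\le s$ and $\lambda L\le1$. Moreover, $2\sqrt{as}\le\frac12\sqrt{Ls}\le(L+s)/4$. The second term of Equation (7), divided by $e^{-2\sqrt{as}}$, is therefore at most

$$\sqrt2\,s^{C_1}e^{(s-L)/4}=\mathcal O(1/L).$$

Both bounds have the form $(1+\mathcal O(1/L))\frac14e^{-4\sqrt{as}}$. For both choices of $s$, we have $|\sqrt{as}-\sqrt{aL}|=\mathcal O(\sqrt{a/L}\log L)$. □

### D.2 Proofs of Theorem 5.4 and Corollary 5.5

*Proof.* Take $s=\log n\le\ell$. Since $\lambda\le d/(nM)\le e^{-s}\ell^{-C}$, Theorem 5.2 applies. Its denominator is at most $3s^{C_2}N/n$, which proves the lower bound.

For the upper bound, note that $ne^{-2\sigma}\ge1$ because $a\le s/16$. If $n=N$, Proposition 5.1 suffices. Otherwise $n=d/(\lambda M)$, and we use Equation (6).

Round each forwarded score toward zero on the grid of spacing $\lambda/(N\sqrt d)$. The error has norm at most $\lambda/N$, and counting as in Lemma A.3 shows that $\mathcal O(d\ell)$ bits suffice. Besides its two vectors, a worker can thus send

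$$k:=\left\lfloor\min\{B,M/(C_3d\ell)\}\right\rfloor\ge1$$

scores, for an absolute constant $C_3$. It sends its first $\min\{K_i,k\}$ scores and pads with zeros.

Let $\bar k=\mathbb E\min\{K_i,k\}$. The count $K_i$ stochastically dominates a Poisson($k$) variable, which has median $k$ and variance $k$. Hence $\bar k\ge k/2$ and $\operatorname{Var}\min\{K_i,k\}\le\mathbb E(k-K_i)_+^2\le k$.

Define $\widetilde F$ as the sum of the received outer products divided by $N\bar k$. Define $F^\circ$ in the same way from the unrounded scores. Then $\mathbb EF^\circ=F$ and $\|\widetilde F-F^\circ\|\le4\lambda/N$. For $b$ as in Equation (12), the variance formula for random sums gives

$$\mathbb E\|(F-F^\circ)b\|^2\le\frac{k\,\mathbb E\|hh^\top b\|^2}{N\bar k^2}\le\frac{4\,b^\top Fb}{Nk}.\tag{25}$$

Put $\chi_2=\chi_*''-\chi_*$. Since $\chi_*(0)=1$, integration by parts gives $\widehat\chi_2(x)=x-(1+x^2)\widehat\chi_*(x)$. Equivalently, $\lambda Q_{\chi_2}(F)g=(F+\lambda I)b$. Let $\delta_1,\delta_2$ be the errors in Lemma A.3 for $\chi_*$ and $\chi_2$. Then

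$$\widehat p_+-p=\delta_1+\lambda(\widetilde F+\lambda I)^{-1}\delta_2+(\widetilde F+\lambda I)^{-1}(F-\widetilde F)b.$$

The inverse has norm at most $1/\lambda$. Lemma A.3 and Equations (12) and (25) give

$$\mathrm{Risk}(\widehat p_+)\le\frac{\ell^{\mathcal O(1)}}N\left(n+\frac1{\lambda k}\right)e^{-2\sigma}+\mathcal O(N^{-2}).$$

Finally, $1/(\lambda k)=\mathcal O(1/a+n\ell)$. This proves Equation (10).

The corollary follows by substitution when $\alpha\le1/16$. For larger $\alpha$, each worker discards samples independently to reduce its Poisson intensity to $(\log n)/(16\lambda)$. □

### D.3 Proof of Proposition 6.1

*Proof.* Let $h$ be uniform on the first $r=1/\lambda$ coordinate vectors, and let $y=1$. On these coordinates, $p_j=1/2$ and $\widehat p_{ij}=X_{ij}/(X_{ij}+a)$, with independent $X_{ij}\sim\mathrm{Poisson}(a)$. For $X\sim\mathrm{Poisson}(a)$, Cauchy–Schwarz gives

$$\frac12-\mathbb E\frac X{X+a}=\mathbb E\frac{(X-a)^2}{4a(X+a)}\ge\frac{a^2}{4a\,\mathbb E[(X-a)^2(X+a)]}=\frac1{4+8a}.$$

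Let $m(z)$ be the mean of the first $r$ coordinates of $z$. By Hoeffding's lemma, each $m(\widehat p_i)$ is sub-Gaussian with variance proxy $1/(4r)$. Therefore

$$\mathbb E\,m(\widehat p)\le\mathbb E\max_im(\widehat p_i)\le\frac12-\frac1{4+8a}+\sqrt{\lambda L/2}.$$

The claim follows from $\lambda\|\widehat p-p\|^2\ge(m(\widehat p)-1/2)^2$ and Jensen's inequality. □
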